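\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bn}{\mathbf n}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\bsigma}{\boldsymbol\sigma}
\newcommand{\bSigma}{\boldsymbol\Sigma}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\trace}{\operatorname{trace}}

\title{Identifiability of Mixed Effects Models for Zero-inflated Compositions from Presence--Absence Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression analysis of microbiome counts can be interpreted only if the distribution of the counts determines the parameters. For the zero-inflated mixed effects model of Ren et al.\ (2020), the existing proof of this property recovers the distribution of the latent compositions through de Finetti's theorem and relies on Slepian's inequality. We give a short proof that uses neither, and examines only the probability that given species receive no reads. As the sequencing depth grows, these probabilities determine the covariate effects. They also determine the correlations between samples, because two distinct lines meet at most once. At any fixed depth they then determine the ratios of the species weights. The argument gives more than the original statement: the counts can be replaced by presence--absence indicators, and the covariates need not be independent across samples.
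\end{abstract}

\section{Introduction}

Tables of microbial counts contain zeros of two kinds. A species can be absent from a sample, or it can be present and missed by the sequencing reads. \citet{ren2017} allowed for both by building the compositions from Gaussian variables truncated at zero, and \citet{ren2020} added covariates to this construction. The main theoretical result of the latter paper, Proposition~1 in its Supplementary Material, concerns identifiability. After a normalization, sufficiently deep sequencing distinguishes different values of the covariate effects, of the correlations between samples and of the ratios of the species weights.

The proof of \citet{ren2020}, the only one known to us, has two stages. The first treats the latent compositions as observable. It obtains the covariate effects from a probit model for their zeros, the correlations from Slepian's inequality \citep[Corollary 3.12]{ledoux}, and the weights from ratios of abundances. The second stage passes from compositions to counts by de Finetti's theorem \citep{hewitt}. Slepian's inequality gives weak monotonicity of orthant probabilities in the correlation, whereas identification needs strict monotonicity. This is usually derived from the differentiation formula of \citet{plackett}.

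The recovery of a Gaussian correlation from a $2\times2$ table goes back to \citet{pearson}. It underlies identifiability results for probit factor models \citep{fang} and, recently, for sequential probit models \citep{dolgikh}. Other models with excess zeros have been identified through moments of the counts \citep{batardiere} or through the density of the strictly positive compositions \citep{han}. These results do not cover the model considered here.

In this note we prove the proposition in a single stage, without recovering the distribution of the compositions. We use one observation throughout: a set of species with relative abundance $p$ is missed by $n$ reads with probability $(1-p)^n$. Apart from the formula for a conditional normal distribution, the only tools are bounded convergence and the intermediate value theorem.

Several ideas are borrowed. The use of structural zeros for the covariate effects and correlations, and the role of the trace normalization, come from \citet{ren2020}. Our treatment of the correlations is a version of the classical single-crossing argument \citep{karlin}; conditional distributions were used to order bivariate dependence by \citet{yanagimoto}. The idea that non-detections carry information on abundance is familiar in ecology \citep{royle}.

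Section~\ref{sec:model} recalls the model and explains which parameters can be identified. Section~\ref{sec:general} contains the proposition and its complete proof, and Section~\ref{sec:disc} discusses its scope.

\section{Sampling model}
\label{sec:model}

\subsection{Compositions and counts}

There are $I\le\infty$ species, indexed by $i$, and $J<\infty$ samples, indexed by $j$. The parameter $\theta=(\bv,\bY,\bsigma)$ consists of covariate effects $\bv_i\in\mathbb R^L$, latent factors $\bY_j\in\mathbb R^K$ and species weights $\sigma_i>0$. The covariates $\bw=(\bw_1,\ldots,\bw_J)$ have a distribution that does not depend on $\theta$. Following \citet{ren2020}, let
\[
Q_{i,j}=\langle\bX_i,\bY_j\rangle+\langle\bv_i,\bw_j\rangle+\epsilon_{i,j},
\]
where the $\epsilon_{i,j}$ and the entries of the $\bX_i$ are standard normal, independent of each other and of $\bw$. Given $\bw$, the vectors $(Q_{i,j};j\le J)$ are independent across species and Gaussian, with covariance matrix $\bSigma=\bY^\intercal\bY+\mathbf I$. Let $\bS$ be the corresponding correlation matrix. Since $\bSigma$ is positive definite, $|S_{j,k}|<1$ for $j\ne k$.

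It is convenient to standardize. Put
\[
s_j=\Sigma_{j,j}^{1/2},\qquad G_{i,j}=Q_{i,j}/s_j,\qquad m_{i,j}=\langle\bv_i,\bw_j\rangle/s_j .
\]
Given $\bw$, the rows of $\bG=(G_{i,j})$ are independent and Gaussian, with means $(m_{i,j};j\le J)$ and covariance matrix $\bS$. The relative abundance of a set $B$ of species in sample $j$ is
\begin{equation}
\label{eq:comp}
P^j(B)=\frac{\sum_{i\in B}\sigma_i(Q_{i,j})_+^2}{\sum_{i}\sigma_i(Q_{i,j})_+^2}
=\frac{\sum_{i\in B}\sigma_i(G_{i,j})_+^2}{\sum_{i}\sigma_i(G_{i,j})_+^2},
\end{equation}
where $x_+=\max(x,0)$. As the definition requires, we consider parameters for which the denominator is almost surely finite. If it vanishes, as it can when $I<\infty$, we set $P^j=0$ and the sample has no reads.

Given $(\bG,\bw)$ the samples are independent, and the counts $(n_{i,j};i\ge1)$ are multinomial with depth $n_j\geq1$ and probabilities $P^j$. We write $\bn=(n_{i,j})$ for the table of counts and $\bD=(\mathbb I(n_{i,j}>0))$ for the presence--absence table. For every set $B$ of species,
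\begin{equation}
\label{eq:miss}
\pr(n_{i,j}=0\text{ for all }i\in B\mid\bG,\bw)=(1-P^j(B))^{n_j}.
\end{equation}

\subsection{Identifiability}
\label{sec:ident}

The distribution of the data is unchanged if $\bsigma$ is multiplied by a constant, or if $\bY$ is multiplied on the left by an orthogonal matrix. Two special cases show what can be expected beyond these invariances. They are not used in the proof.

\begin{enumerate}
\item \textit{No random effects} ($\bY=\bzero$). As $n_j\to\infty$ only structural zeros remain, and $\pr(n_{i,j}=0\mid\bw)$ tends to $\Phi(-\langle\bv_i,\bw_j\rangle)$, where $\Phi$ is the standard normal distribution function. This limit carries the information on $\bv$. The information on $\bsigma$ lies in the sampling zeros. For example, if $I=2$ and both species are present, the second is missed with probability
\[
\bigl\{1+(\sigma_2/\sigma_1)(G_{2,j}/G_{1,j})^2\bigr\}^{-n_j},
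\]
which decreases strictly with $\sigma_2/\sigma_1$.

\item \textit{No fixed effects} ($\bv=\bzero$). Now the distribution of $\bG$ depends only on $\bS$, so the diagonal of $\bSigma$ is lost even if its trace is known. For example, $\bY=(1,0)$ and $\bY'=(0,1)$ give $\bSigma=\operatorname{diag}(2,1)$ and $\bSigma'=\operatorname{diag}(1,2)$, and the same distribution of the counts.
\end{enumerate}

The proposition of \citet{ren2020} lists $\bY$ itself among the quantities to be distinguished. Read literally this is false, as $\bY'=-\bY$ shows. Their Section~2.3 and their proof make the intended meaning clear: $\bY$ is identified through $\bS$, and through $\bSigma$ when $\bv\ne\bzero$. We prove this statement together with its converse, so our result covers every pair of parameters for which their conclusion holds.

\section{Identifiability in the general case}
\label{sec:general}

Primes mark quantities computed under a second parameter value $\theta'$.

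\begin{prop}
\label{prop:main}
Suppose that $\E(\bw_j\bw_j^\intercal)$ has full rank for every $j$, and that $\theta$ and $\theta'$ satisfy $\trace(\bSigma)=\trace(\bSigma')$. Consider the conditions
\begin{enumerate}
\item[(a)] $\bv=\bv'$;
\item[(b)] $\bS=\bS'$, and also $\bSigma=\bSigma'$ if $\bv\ne\bzero$;
\item[(c)] $\sigma_i/\sigma_{i'}=\sigma'_i/\sigma'_{i'}$ for all $i\ne i'$.
\end{enumerate}
If one of them fails, there is an integer $n_0$ such that, whenever $n_j\ge n_0$ for all $j$, the distribution of $(\bD,\bw)$, and hence that of $(\bn,\bw)$, is different under $\theta$ and $\theta'$. If all three hold, the distribution of $(\bn,\bw)$ is the same under $\theta$ and $\theta'$ at all depths.
\end{prop}

\begin{proof}
Under (a) and (b), the distribution of $(\bG,\bw)$ is the same for $\theta$ and $\theta'$. Under (c), formula \eqref{eq:comp} is the same function of $\bG$. This proves the last assertion.

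For the main assertion, suppose that no $n_0$ exists. Then $(\bD,\bw)$ has the same distribution under $\theta$ and $\theta'$ along a sequence of depths with $\min_jn_j\to\infty$. We deduce (a), (b) and (c).

Take a species $i$ and a set $C$ of samples. By \eqref{eq:miss} and bounded convergence, along this sequence
\begin{equation}
\label{eq:limit}
\pr(n_{i,j}=0,\ j\in C\mid\bw)
=\E\Bigl[\,\prod_{j\in C}(1-P^j(\{i\}))^{n_j}\Bigm|\bw\Bigr]
\longrightarrow\pr(G_{i,j}\le0,\ j\in C\mid\bw).
\end{equation}
The limits therefore agree under $\theta$ and $\theta'$, for all $i$ and $C$ and almost every $\bw$.

\begin{enumerate}
\item \textit{Covariate effects.} For $C=\{j\}$ the limit is $\Phi(-m_{i,j})$, so $m_{i,j}=m'_{i,j}$ almost surely. Multiplying by $\bw_j$, taking expectations and using the rank assumption, we get
\[
s'_j\bv_i=s_j\bv'_i\qquad\text{for all }i,j.
\]
Summing the squared norms over $j$ gives $\trace(\bSigma')\|\bv_i\|^2=\trace(\bSigma)\|\bv'_i\|^2$. Thus $\bv_i$ and $\bv_i'$ are positive multiples of each other and have the same norm, which proves (a). If some $\bv_i\ne\bzero$, the display also gives $s_j=s'_j$ for all $j$.

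\item \textit{Correlations.} Fix $j\ne k$, put $\rho=S_{j,k}$, and condition on a value of $\bw$ at which the limits in \eqref{eq:limit} agree. Then $G_{1,j}$ has the same normal density $f$ under $\theta$ and $\theta'$, and
\[
\pr(G_{1,k}\le0\mid G_{1,j}=x)=\Phi(\ell(x)),\qquad
\ell(x)=-\frac{m_{1,k}+\rho\,(x-m_{1,j})}{\sqrt{1-\rho^2}} .
\]
Let $\ell'$ be the corresponding line under $\theta'$. The continuous function
\[
\bigl\{\Phi(\ell(x))-\Phi(\ell'(x))\bigr\}f(x)
\]
has integral zero over $(-\infty,0)$, by the case $C=\{j,k\}$, and over $\mathbb R$, by the case $C=\{k\}$. Its integral over $(0,\infty)$ is then zero too, so it vanishes at a negative point and at a positive point. The lines $\ell$ and $\ell'$ meet at both points, and therefore coincide. The slope $-\rho/\sqrt{1-\rho^2}$ determines $\rho$, so $S_{j,k}=S'_{j,k}$. With the last sentence of step~1 this proves (b).

\item \textit{Species weights.} By (a) and (b), we can compute \eqref{eq:comp} under $\theta$ and $\theta'$ from one and the same $\bG$. Rescale $\bsigma'$ so that $\sigma'_1=\sigma_1$, and suppose that $\bsigma'\ne\bsigma$. Exchanging $\theta$ and $\theta'$ if necessary, the set $B=\{i:\sigma'_i>\sigma_i\}$ is nonempty, and $1\notin B$. Write
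\[
P^1(B)=\frac{a}{a+b},\qquad a=\sum_{i\in B}\sigma_i(G_{i,1})_+^2,\qquad b=\sum_{i\notin B}\sigma_i(G_{i,1})_+^2 .
\]
Replacing $\bsigma$ by $\bsigma'$ does not increase $b$, and strictly increases $a$ unless $a=0$. Hence $P^1(B)$ does not decrease, and it strictly increases on the event $\{a>0,\ b>0\}$, which has positive probability. By \eqref{eq:miss}, the probability that sample~1 contains no reads from $B$ is strictly smaller under $\theta'$ than under $\theta$, at every depth. This event is determined by $\bD$, so we have a contradiction, and (c) follows.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}
\label{sec:disc}

We obtained the identifiability result of \citet{ren2020} from the probabilities of zero counts alone. The limit \eqref{eq:limit} takes the place of de Finetti's theorem. The two crossing points in step~2 take the place of Slepian's inequality and of its strict version. Step~3 works at finite depth, so ratios of latent abundances never have to be recovered. It also shows that $n_0=1$ suffices when the two parameter values differ only in their weights.

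The proof does not use the independence of $\bw_1,\ldots,\bw_J$ assumed in the original statement. It therefore applies to the longitudinal version of the model, in which columns of $\bY$ are repeated and the covariates of one individual are typically dependent. The square in \eqref{eq:comp} can be replaced by any positive power with no other change.

As in \citet{ren2020}, the threshold $n_0$ depends on the two parameter values being compared. We have not determined whether a single finite depth distinguishes all pairs that violate (a), (b) or (c).

\begin{thebibliography}{99}

\bibitem[Batardi\`ere et~al.(2024)]{batardiere}
Batardi\`ere, B., Chiquet, J., Gindraud, F., and Mariadassou, M. (2024).
Zero-inflation in the multivariate Poisson lognormal family.
\textit{arXiv preprint} arXiv:2405.14711.

\bibitem[Dolgikh and Potanin(2026)]{dolgikh}
Dolgikh, S. and Potanin, B. (2026).
Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions.
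\textit{arXiv preprint} arXiv:2612.27537.

\bibitem[Fang et~al.(2021)]{fang}
Fang, G., Guo, J., Xu, X., Ying, Z., and Zhang, S. (2021).
Identifiability of bifactor models.
\textit{Statistica Sinica} \textbf{31}, 2309--2330.

\bibitem[Han et~al.(2026)]{han}
Han, E., Perez-Tamayo, M., Holscher, H.~D., and Zhu, R. (2026).
Rectified Fisher--Bingham model for compositional data with zeros.
\textit{arXiv preprint} arXiv:2604.25030.

\bibitem[Hewitt and Savage(1955)]{hewitt}
Hewitt, E. and Savage, L.~J. (1955).
Symmetric measures on Cartesian products.
\textit{Transactions of the American Mathematical Society} \textbf{80}, 470--501.

\bibitem[Karlin and Novikoff(1963)]{karlin}
Karlin, S. and Novikoff, A. (1963).
Generalized convex inequalities.
\textit{Pacific Journal of Mathematics} \textbf{13}, 1251--1279.

\bibitem[Ledoux and Talagrand(2013)]{ledoux}
Ledoux, M. and Talagrand, M. (2013).
\textit{Probability in Banach Spaces: Isoperimetry and Processes}. Springer.

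\bibitem[Pearson(1900)]{pearson}
Pearson, K. (1900).
Mathematical contributions to the theory of evolution. VII. On the correlation of characters not quantitatively measurable.
\textit{Philosophical Transactions of the Royal Society of London, Series A} \textbf{195}, 1--47.

\bibitem[Plackett(1954)]{plackett}
Plackett, R.~L. (1954).
A reduction formula for normal multivariate integrals.
\textit{Biometrika} \textbf{41}, 351--360.

\bibitem[Ren et~al.(2017)]{ren2017}
Ren, B., Bacallado, S., Favaro, S., Holmes, S., and Trippa, L. (2017).
Bayesian nonparametric ordination for the analysis of microbial communities.
\textit{Journal of the American Statistical Association} \textbf{112}, 1430--1442.

\bibitem[Ren et~al.(2020)]{ren2020}
Ren, B., Bacallado, S., Favaro, S., Vatanen, T., Huttenhower, C., and Trippa, L. (2020).
Bayesian mixed effects models for zero-inflated compositions in microbiome data analysis.
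\textit{The Annals of Applied Statistics} \textbf{14}, 494--517.
Numbering refers to arXiv:1711.01241.

\bibitem[Royle and Nichols(2003)]{royle}
Royle, J.~A. and Nichols, J.~D. (2003).
Estimating abundance from repeated presence--absence data or point counts.
\textit{Ecology} \textbf{84}, 777--790.

\bibitem[Yanagimoto and Okamoto(1969)]{yanagimoto}
Yanagimoto, T. and Okamoto, M. (1969).
Partial orderings of permutations and monotonicity of a rank correlation statistic.
\textit{Annals of the Institute of Statistical Mathematics} \textbf{21}, 489--506.

\end{thebibliography}

\end{document}
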